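# A Concentration Bound for Region Merging: Counterexamples and a Short Proof with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the tail bound on which Fiorio and Nock built their region merging test. The goal was a simpler proof of that bound at full strength. No such proof exists, because the bound is false as printed. We give an image, satisfying all its hypotheses, in which an event of probability 1 is assigned probability less than $10^{-18}$. For two regions fixed in advance, the bound becomes true when one factor is deleted from its exponent. The corrected inequality is already known, and we give it a self-contained proof of a few lines by Hoeffding's method. We then show that its exponent cannot be improved unless the prefactor is exponential in the number of random variables in the smaller region. A conservative threshold is also given for regions chosen from the data.

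## 1 Introduction

A region merging algorithm must repeatedly decide whether two adjacent sets of pixels belong to the same object. Fiorio and Nock [5] proposed to decide this under very weak assumptions: pixels are sums of independent bounded variables, and pixels of one object have the same expectation. Their main result, Theorem 1 of [5], bounds the upper tail of the variability created by a correct merge. Its proof is only sketched. It combines an auxiliary random variable, an estimate of a median, the bounded difference inequality and a form of Talagrand's theorem.

Later work has kept the use of concentration while changing the test [4, 8, 9]. The closest to ours is that of Nock and Nielsen [9], who apply the bounded difference inequality [7] directly to the difference of two region averages. Theirs is the simplest derivation we know of such a test. The resulting exponent, however, is smaller than that of [5] by a factor of at least 4. We show that this gap is an error in [5]. We know of no earlier report of it.

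We therefore do not prove the printed theorem. We refute it and prove the version with the best possible exponent. That version is equivalent to the fixed-pair inequality of [9] for regions of equal expectation, and is a case of Hoeffding's inequality [6]. Our proof needs no martingale and quotes no concentration theorem, but its method is classical and we claim no novelty for it. Our contribution is the refutation, the location of the error, and the proof that no better exponent can be saved with the printed prefactor.

The next section recalls the model. We then prove the corrected bound and its optimality. The last section gives two numerical counterexamples and treats regions chosen from the data.

## 2 The Model of Image Generation

We use the model of [5]. The observed image $I$ has $|I|$ pixels, and a *region* is a nonempty 4-connected set of pixels. The grey level of pixel $p$ is
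$$x_p=\frac gQ\sum_{k=1}^Q\xi_{p,k},$$
where the *components* $\xi_{p,k}$ take values in $[0,1]$ and are all independent. They need not be identically distributed. The ideal image $I^*$ is partitioned into *true regions*, and $\mathbf E(x_p)$ is constant on each of them. We write $\overline R$ for the average of $x_p$ over $R$.

Throughout, $R$ and $R'$ are disjoint adjacent regions inside one true region, and
$$a=|R|,\qquad b=|R'|,\qquad n=a+b,\qquad \kappa=\frac{n^2}{ab}\ge4 .$$
Except in Section 4.2, they are fixed before the image is sampled.

We call $I$ a *fair-coin image* if every component equals 0 or 1 with probability $1/2$ each. Such an image is a single true region.

## 3 A corrected merging test

**Definition 1 ([5])** *The intra-region variability of a partition $\{R_i\}$ of $I$ is $\frac1Q\sum_i\sum_{p\in R_i}(x_p-\overline{R_i})^2$. Its increase when $R$ and $R'$ are merged is denoted $\Delta(R,R')$.*

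Let $u=(p,k)$ range over the $Qn$ components of $R\cup R'$, and put
$$w_u=\begin{cases}\sqrt{b/(Qan)}&\text{if }p\in R,\\[2pt]-\sqrt{a/(Qbn)}&\text{if }p\in R',\end{cases}\qquad\qquad Y=\sum_u w_u\xi_u .$$
The first equality below is the usual merging cost of variance analysis, also stated in [5].

**Lemma 1** *We have $\sum_u w_u^2=1$, $\mathbf E(Y)=0$ and*
$$\Delta(R,R')=\frac{ab}{Qn}\,(\overline R-\overline{R'})^2=\frac{g^2}{Q^2}\,Y^2. \tag{1}$$

**Proof:** Every region $A$ satisfies $\sum_{p\in A}(x_p-\overline A)^2=\sum_{p\in A}x_p^2-|A|\,\overline A^{\,2}$. Hence
$$Q\Delta=a\overline R^{\,2}+b\overline{R'}^{\,2}-\frac{(a\overline R+b\overline{R'})^2}{n}=\frac{ab}{n}(\overline R-\overline{R'})^2 .$$
Summing over each region gives $Y=\frac Qg\sqrt{\frac{ab}{Qn}}\,(\overline R-\overline{R'})$, which yields (1) and $\mathbf E(Y)=0$. Finally, $\sum_u w_u^2=b/n+a/n=1$. $\square$

We can now state the claim of [5]. Put
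$$m=\frac{6\sqrt2\,g^2\sqrt{\max\{a,b\}\,\big(a(a+2b)^2+b^3\big)}}{Q^3\,ab\,n}.$$
Theorem 1 of [5] asserts that if $m<1/2$, then for every $\tau>0$,
$$\Pr[\Delta(R,R')\ge\tau]<\frac{8\,\#R\,\#R'}{1-2m}\,\exp\!\Big(-\kappa\,\frac{2Q^2\tau}{g^2}\Big). \tag{2}$$

Here $\#R$ counts the regions of size $|R|$ that use only grey levels occurring in $R$. This can mean multisets of grey levels, sequences of grey levels, or sets of pixels together with their grey levels. If $R$ contains $\ell(R)$ distinct levels, each of these readings satisfies
$$1\le\#R\le\binom{|I|}{|R|}\,\ell(R)^{|R|}. \tag{3}$$
The count may depend on the sample, so our refutations use upper bounds on it that hold for every outcome.

The weights in Lemma 1 have unit norm whatever $a$ and $b$ are, which suggests that $\kappa$ has no place in (2). Without it, the bound is true.

**Theorem 1** *For $R,R'$ fixed inside one true region and every $\tau>0$,*
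$$\Pr[\Delta(R,R')\ge\tau]\le2\exp\!\Big(-\frac{2Q^2\tau}{g^2}\Big). \tag{4}$$

**Proof:** We use the change-of-measure form of Hoeffding's argument, as in [2, Lemma 2.2]. Let $K(\lambda)=\ln\mathbf E(e^{\lambda Y})$, so that $K(0)=K'(0)=0$. Since $Y$ is bounded, we may differentiate under the expectation. This shows that $K''(\lambda)$ is the variance of $Y$ under the probability with density $e^{\lambda Y-K(\lambda)}$.

That density is a product over $u$, so the $\xi_u$ remain independent. Each stays within $1/2$ of the point $1/2$, so its variance is at most $1/4$. Thus $K''\le\frac14\sum_u w_u^2=\frac14$, and $K(\lambda)\le\lambda^2/8$. For $t>0$, Markov's inequality gives
$$\Pr[\pm Y\ge t]\le e^{K(\pm4t)-4t^2}\le e^{-2t^2}.$$
Take $t=Q\sqrt\tau/g$, add the two tails and apply (1). $\square$

No condition on $m$ is needed. Write $P=8\,\#R\,\#R'/(1-2m)$, which exceeds 8 when $m<1/2$. Then (4) implies (2) with $\kappa$ replaced by 1. Comparing the right-hand sides also shows that (2) holds exactly as printed in the range
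$$0<\tau<\frac{g^2\ln(P/2)}{2Q^2(\kappa-1)}.$$
The next theorem shows that the exponent in (4) is the best possible.

**Theorem 2** *For every $c>2$ there are $\alpha,\beta>0$, depending only on $c$, with the following property. If $R,R'$ are fixed regions of a fair-coin image and*
$$\Pr[\Delta(R,R')\ge\tau]\le C\exp(-cQ^2\tau/g^2)\quad\text{for all }\tau>0,$$
*then $C\ge\alpha\,\big(e^{\beta Q\min\{a,b\}}-1\big)$.*

**Proof:** We use the standard passage from tails to exponential moments (see [10, Section 2.5]). Put $d=(c+2)/2$, $\eta=\frac18-\frac1{4d}>0$ and $M=Q\min\{a,b\}$. By (1), the hypothesis reads $\Pr[Y^2\ge t]\le Ce^{-ct}$ for all $t>0$. Hence
$$\mathbf E(e^{dY^2})=1+\int_0^\infty d\,e^{dt}\,\Pr[Y^2\ge t]\,\mathrm dt\le1+\frac{Cd}{c-d}. \tag{5}$$

For a lower bound, note that $\sum_u w_u=0$, so $Y=\sum_u w_u(\xi_u-\frac12)$. Also $w_u^2\le1/M$, so $\sum_u w_u^4\le1/M$. Integrating $\tanh'x\ge1-x^2$ twice gives $\ln\cosh x\ge x^2/2-x^4/12$. Therefore
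$$\ln\mathbf E(e^{\lambda Y})=\sum_u\ln\cosh\frac{\lambda w_u}2\ge\frac{\lambda^2}8-\frac{\lambda^4}{192M}.$$
Since $dY^2\ge\lambda Y-\lambda^2/(4d)$, the choice $\lambda^2=96\eta M$ gives
$$\ln\mathbf E(e^{dY^2})\ge\eta\lambda^2-\frac{\lambda^4}{192M}=48\eta^2M .$$
Comparison with (5) proves the claim, with $\alpha=(c-d)/d$ and $\beta=48\eta^2$. $\square$

**Corollary 1** *Fix any sizes $a,b\ge1$, and let $I=R\cup R'$ be a fair-coin image with $g=Q$. For all sufficiently large $Q$, we have $m<1/2$, and (2) fails for some $\tau$ under every count satisfying (3). The same holds with $\kappa$ replaced by any fixed number greater than 1.*

**Proof:** Here $m=O(1/Q)$, and all grey levels lie in $\{0,\dots,Q\}$. By (3), $P\le16(4Q+4)^n$ for large $Q$. This is polynomial in $Q$, whereas Theorem 2 with $c=2\kappa$ requires a prefactor exponential in $Q$. $\square$

For a fixed pair, the corrected test is thus to merge when $\Delta(R,R')<\frac{g^2}{2Q^2}\ln\frac2\delta$. It refuses a correct merge with probability at most $\delta$.

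## 4 Numerical counterexamples and practical thresholds

### 4.1 Two images on which the printed bound fails

**An event of probability one.** Take a $128\times128$ image with $g=256$ and $Q=128$. Let $R'$ be a corner pixel and $R$ the rest, so that $n=2^{14}$, $a=n-1$ and $b=1$. Let every component equal $1/2$, except for one component of the corner pixel, which is 0 or 1 with equal probabilities.

All pixels have expectation 128, so the image is one true region. Every pixel of $R$ equals 128, and the corner equals 127 or 129. By (1), $\Delta(R,R')$ always equals $\tau=a/(128n)$, so the left side of (2) is 1.

The hypothesis on $m$ holds, since
$$m=\frac{6\sqrt2}{32}\cdot\frac{\sqrt{a^2(a+2)^2+a}}{a(a+1)}\le\frac{6\sqrt2}{32}\cdot\frac{a+3}{a+1}<0.27 .$$
Each region contains a single grey level, so (3) gives $\#R\,\#R'\le n^2=2^{28}$. The exponent is $2\kappa Q^2\tau/g^2=n/256=64$. Thus (2) asserts that
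$$1<18\cdot2^{28}\,e^{-64}<10^{-18}.$$

**The parameters used in [5].** Take $g=256$ and $Q=\sqrt g=16$. Split a $32\times64$ fair-coin image into two squares, so that $a=b=1024$ and $n=2048$. Then $m=48\sqrt{20}/1024<1/4$.

With probability $2^{-16n}$, all of $R$ has level 256 and all of $R'$ has level 0. On this event $\Delta(R,R')$ equals $\tau=abg^2/(Qn)$, for which the exponent in (2) is $2Qn=32n$. Since $e^{32}>2^{46}$, the right side of (2) is at most
$$16\,\#R\,\#R'\,2^{-46n}.$$
This is less than $2^{-16n}$ whenever $\#R\,\#R'\le2^{29n}$.

Every count satisfying (3) is far below that limit, because it gives $\#R\,\#R'\le(4\cdot257)^n<2^{11n}$. So is the practical formula in Eq. (7) of [5], which gives $\#R\le2\cdot257^{|R|}$. The failure is therefore not an artefact of how $\#R$ is read.

**Where the argument of [5] breaks.** Let $\mu$ be the common expectation of the pixels. The sketch in [5] introduces
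$$Z=(\overline{R\cup R'}-\mu)^2-(\overline R-\overline{R'})^2,$$
states that $Z$ has expectation zero, and derives $\Pr[Z\ge0]\ge\frac12-m$. But if $\sigma_p^2$ is the variance of $x_p$, independence gives
$$\mathbf E(Z)=\Big(\frac1{n^2}-\frac1{a^2}\Big)\sum_{p\in R}\sigma_p^2+\Big(\frac1{n^2}-\frac1{b^2}\Big)\sum_{p\in R'}\sigma_p^2 .$$
This is negative unless all these pixels are deterministic. In our first example, $Z=n^{-2}-1$ always, so $\Pr[Z\ge0]=0$. When all variances equal $\sigma^2$, the two squares in $Z$ have expectations $\sigma^2/n$ and $\sigma^2n/(ab)$. Their ratio is exactly the spurious factor $\kappa$.

### 4.2 Regions chosen from the data

An algorithm selects its regions after seeing the image. In [5], the factor $\#R\,\#R'$ is meant to pay for this selection. A valid union bound is obtained by counting sets of pixels, as in scan statistics [1]. The encoding used below goes back to Eden [3].

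**Corollary 2** *Let $0<\delta<1$. With probability at least $1-\delta$, every pair of disjoint adjacent regions $R,R'$ inside a common true region satisfies*
$$\Delta(R,R')<\frac{g^2}{2Q^2}\Big((|R|+|R'|)\ln16+\ln\frac{8|I|}\delta\Big). \tag{6}$$

**Proof:** We count the ordered pairs of sizes $a$ and $b$. There are at most $4|I|$ choices of neighbouring pixels $p\in R$ and $p'\in R'$.

Take a spanning tree of $R$ rooted at $p$. At each pixel, one of the four directions cannot lead to a child: the direction of its parent or, at the root, that of $p'$. Three bits therefore describe the children of each pixel. Listed in breadth-first order, these $3a$ bits determine $R$. The same applies to $R'$, so there are at most $4|I|\,8^{a+b}$ pairs.

By Theorem 1, each pair violates (6) with probability at most $16^{-(a+b)}\delta/(4|I|)$. The total is at most $\delta\sum_{a,b\ge1}2^{-(a+b)}=\delta$. $\square$

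The term linear in $|R|+|R'|$ cannot be dropped in general. Take a $3\times L$ fair-coin image with $Q=1$. Let $R$ consist of the top row and the middle pixels of level $g$, and let $R'$ be the rest. These are adjacent regions. As $L\to\infty$, the law of large numbers gives $a/L,\,b/L\to3/2$, $\overline R\to2g/3$ and $\overline{R'}\to g/3$. By (1), $\Delta(R,R')/n\to g^2/36$ in probability.

Threshold (6) is computed in constant time, and it holds for any order of merging. It controls only the refusal of correct merges, and it is conservative: for equal sizes and $Q=16$, it accepts every pair whose averages differ by less than $0.58\,g$. We make no claim about its visual quality. The segmentations reported in [5] remain valid as experiments, but inequality (2) cannot be used to justify them.
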